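# The Number of Rounds Needed for Budget-optimality in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A requester who buys noisy labels from a crowd can save money by sending more workers to the tasks that turn out to be hard. Under the generalized Dawid–Skene model, Khetan and Oh identified $(m/\lambda\sigma^2)\log(1/\varepsilon)$ as the adaptive budget for labelling $m$ tasks with average error $\varepsilon$, where $\lambda$ and $\sigma^2$ summarize the tasks and the crowd. Each round of feedback, however, means waiting for the crowd. We ask how few rounds a budget-optimal scheme can use.

We determine the minimax budget over their class of task priors for every number of rounds $R$, up to universal constants. We then locate the exact point at which further rounds stop helping. Let $L=\log(1/\varepsilon)$ and let $\varepsilon,\lambda\to0$. Then $R$ rounds match the fully adaptive budget within a factor $1+o(1)$ if and only if
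$$R\;\ge\;\frac{L}{\log L+\log\log L+s_*+o(1)},$$
where $s_*\approx-1.80$ is given by an explicit Gaussian integral. We also find the exact limiting budget throughout the critical window.

## 1 Introduction

Labels collected on crowdsourcing platforms are cheap and unreliable, so each task is shown to several workers. The right number of workers depends on how ambiguous the task is, which is not known in advance. Requesters therefore work in rounds. They post a job, wait for the answers, retire the tasks that are settled, and post the rest again. The number of answers determines the cost, and the number of rounds determines the delay.

Khetan and Oh [1] compare one round with unlimited rounds. With one round, the budget is set by the hardest tasks. With unlimited rounds, it is set by a harmonic mean $\lambda$ of the task difficulties. This paper determines how much adaptivity is needed before $\lambda$ alone controls the budget.

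### 1.1 Model and problem formulation

**Worker responses.** We use the model of [1,2] in centered coordinates, $x_i=2q_i-1$ and $\theta_j=2p_j-1$. Task $i\in[m]$ has a parameter $x_i\in[-1,1]\setminus\{0\}$ and true label $\mathrm{sign}(x_i)$. Worker $j$ has a reliability $\theta_j\in[-1,1]$. Given the parameters, the responses $A_{ij}\in\{\pm1\}$ are independent with mean $x_i\theta_j$.

**Prior distributions.** The $\theta_j$ are i.i.d. from a distribution called the crowd, with $\mu=\mathbb E\theta_j>0$ and $\sigma^2=\mathbb E\theta_j^2$. The $x_i$ are i.i.d. from a prior in the class of [1],
$$\mathscr Q_\lambda=\{\mathcal Q:\ \mathbb E_{\mathcal Q}[x^{-2}]=1/\lambda\}.$$
We call $h_i=\lambda/x_i^2$ the *hardness* of task $i$, so the class is defined by $\mathbb E h_i=1$. We assume $\lambda\le1/2$ throughout. Some such restriction is needed, since at $\lambda=1$ all tasks are equally hard.

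**Task assignment in rounds.** In each round, a scheme recruits finitely many new workers and chooses a set of tasks for each. The choice may depend on earlier rounds and on private randomness. All answers of the round then arrive together. As in [1], workers never return and the task sets may have any size. The case $R=1$ is the non-adaptive scenario of [1], and $R=\infty$ is the adaptive one.

**Performance measure.** The budget $\Gamma$ is the expected number of responses. The error is the expected fraction of wrong labels. For a given crowd, let $\Gamma_R$ be the infimum of the $\Gamma$ for which some $R$-round scheme has budget at most $\Gamma$ and error at most $\varepsilon$ under every prior in $\mathscr Q_\lambda$. We study
$$V_R=\limsup_{m\to\infty}\frac{\lambda\sigma^2\,\Gamma_R}{m}.$$

### 1.2 Related work

When all tasks are equally hard, one round is order-optimal [3]. For heterogeneous tasks, [1] proves a minimax lower bound of order $mL/(\lambda\sigma^2)$. It also gives an elimination scheme with a group of rounds for each dyadic level of difficulty. That scheme is proved to match the bound when the ratio of the extreme difficulties and the ratio of the level masses are both bounded. The number of rounds needed over the whole class is not addressed. Fully sequential allocation for average error is also studied in thresholding bandits [4].

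Our proofs reduce the problem to testing the sign of a mean in stages. Fully sequential tests without an indifference zone are classical [5]. For separated hypotheses three stages are asymptotically enough [6], and a similar statement holds for a fixed bandit instance [7].

When the difficulty ranges over a factor $D$, many more batches are needed. Lower bounds of order $\log D/\log\log D$ appear in [8,9]. Tuynman and Degenne [10] prove bounds of this type for general pure exploration and give an algorithm with $O(\log D)$ batches. Their guarantees hold instance by instance rather than on average. With $D=1/\varepsilon$ and confidence $1-\varepsilon$, they suggest an answer between order $L/\log L$ and order $L$. We know of no earlier result that identifies a sharp threshold or the limiting cost near it.

We borrow three ideas.

- Randomly shifted geometric grids come from online bidding [11]. The function $D^{1/R}/\min\{R,(\log D)/R\}$ in our rate also describes the round complexity of a different problem, exact sampling with interval weights [12].
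- The step rule of Section 3 is an instance of Kelly's proportional betting [13].
- Scoring workers on control questions is standard [14].

### 1.3 Contributions

For $1\le R\le L$ and every crowd, we show that $V_R$ is within universal constant factors of
$$\Phi_R\;=\;L+\frac{\varepsilon^{-1/R}}{\min\{R,\;L/R\}}. \tag{1}$$
Any fixed number of rounds therefore makes the budget polynomial in $1/\varepsilon$. On the other hand, $\lceil L/\log L\rceil$ rounds attain the rate of [1] on all of $\mathscr Q_\lambda$.

Our main result, Theorem 3.1, gives the limit of $V_R/L$ as an explicit function of $L/R-\log L-\log\log L$. The limit equals its fully adaptive value up to a finite point $s_*$ and is strictly larger beyond it. The lower bound covers all schemes, including those whose round sizes are random and depend on the data.

### 1.4 Outline and notations

Section 2 presents the trade-off for all $R$, and Section 3 presents the threshold. The proofs are in Section 4, and Section 5 discusses limitations. Logarithms are natural, and the positive constants $c,C$ may change from line to line.

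| notation | definition |
|---|---|
| $L$ | $\log(1/\varepsilon)$ |
| $H$ | $1/(\lambda\sigma^2)$ |
| effort | number of responses on a task, divided by $H$ |
| $h$ | hardness, $\lambda/x^2$ |
| $G$, $\varphi$ | a standard normal variable and its density |
| $W(z)$ | $\mathbb E\lvert z+G\rvert$ |

## 2 Main Results under the $R$-round Scenario

In this section $\varepsilon$ is at most a small universal constant and $1\le R\le L$.

### 2.1 Fundamental limit under the $R$-round scenario

**Theorem 2.1.** *There is a universal $c>0$ with the following property. For all $\lambda,\varepsilon,R$ there is a prior in $\mathscr Q_\lambda$ under which, for every crowd and every $m$, any $R$-round scheme with error at most $\varepsilon$ has*
$$\Gamma\ \ge\ c\,\frac{m}{\lambda\sigma^2}\,\Phi_R .$$
*This holds even if the scheme knows the prior and the crowd, and learns each worker's reliability after she answers.*

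The prior in this theorem depends on $\varepsilon$ and $R$. A single prior already forces the right number of rounds to first order.

**Proposition 2.2.** *For each $\lambda$ there is one prior in $\mathscr Q_\lambda$ with the following property. For every $a\in(0,1)$ and all small enough $\varepsilon$, any scheme with error at most $\varepsilon$ and $R\le(1-a)L/\log L$ rounds has $\Gamma\ge mL^{1+a}/(\lambda\sigma^2)$.*

### 2.2 Upper bound on the achievable budget

#### 2.2.1 The proposed approach: overview

The scheme weights each answer by an estimate of the worker's reliability, and then treats each task separately.

A *stream* for a task is an i.i.d. sequence $X_1,X_2,\dots$ such that $|X_j|\le1$, $|\mathbb EX_j^2-\sigma^2|\le\varepsilon\sigma^2$, and the sign of $\mathbb EX_j$ is the label. Its hardness is $h=\lambda\sigma^4/(\mathbb EX_j)^2$. If reliabilities were known, $X_j=\theta_jA_{ij}$ would be a stream of hardness $h_i$. Lemma 4.3 builds almost equally good streams without this knowledge and without extra rounds.

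A *probe of effort* $\tau\ge1$ reads $\lceil\tau H\rceil$ fresh terms and returns their average times $\sqrt{\tau H}/\sigma$. The result has mean $\pm\sqrt{\tau/h}$ and variance at most $1+\varepsilon$. A task receives at most one probe per round, and we call these its stages.

#### 2.2.2 The proposed approach: precise

> **Algorithm 1** ($K\ge256$ is a large universal constant).
>
> Set $w=\min\{R,L/R\}$ and $B=Kw\Phi_R$. Draw $U$ uniformly from $[0,w]$. Set $\gamma_k=B^ke^{-U}$ and $\tau_1=\max\{L,\gamma_1\}$. For $k=1,\dots,R$:
>
> 1. Probe with effort $\tau_k$ and obtain $Z_k$.
> 2. If $|Z_k|\ge4\sqrt L$ or $k=R$, output $\mathrm{sign}(Z_k)$ and stop.
> 3. Otherwise set $\displaystyle\tau_{k+1}=\min\Big\{\gamma_{k+1},\ K\tau_k\Big(\frac{B}{(1+Z_k^2)^2}+\frac{L}{1+Z_k^2}\Big)\Big\}$.

The random shift keeps a prior from placing its mass just above the grid points. Step 3 shortens the next jump when a signal starts to appear.

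#### 2.2.3 Performance guarantee

**Theorem 2.3.** *There is a universal $C$ with the following property. For $m\ge m_0(\varepsilon,\lambda,\mu,\sigma^2)$, Algorithm 1 yields an $R$-round scheme with error at most $\varepsilon$ and*
$$\Gamma\ \le\ C\,\frac{m}{\lambda\sigma^2}\,\Phi_R$$
*under every prior in $\mathscr Q_\lambda$. The only statistics of the prior and the crowd that it uses are $\lambda$, $\mu$ and $\sigma^2$.*

## 3 The exact threshold on the number of rounds

### 3.1 Minimax budget in the critical window

Define
$$\kappa=\exp\Big(\mathbb E\log\frac{W(G)}{\varphi(G)}\Big),\qquad s_*=\log\frac{2}{e\kappa},$$
$$\Psi(s)=\min\Big\{\alpha\ge2:\ \int_0^1\log(\alpha-2t)\,dt\ \ge\ s+\log\kappa\Big\}.$$
Numerically $\kappa\approx4.44$ and $s_*\approx-1.80$. The integral equals $\log(2/e)$ at $\alpha=2$. Hence $\Psi(s)=2$ for $s\le s_*$, and $\Psi$ increases strictly to infinity for $s>s_*$.

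**Theorem 3.1.** *Consider any sequence of problems, with arbitrary crowds, along which $\varepsilon\to0$, $\lambda\to0$, and*
$$s_R:=\frac LR-\log L-\log\log L\ \longrightarrow\ s\in[-\infty,\infty).$$
*Then $V_R/L\to\Psi(s)$. The case $R=\infty$ is included, with $s=-\infty$.*

No relation between the rates of $\varepsilon$ and $\lambda$ is required. Passing to subsequences and using that $V_R$ is nonincreasing in $R$, we obtain the threshold.

**Corollary 3.2.** *As $\varepsilon,\lambda\to0$, the ratio $V_R/V_\infty$ tends to one if and only if $\limsup s_R\le s_*$. It stays bounded if and only if $\limsup s_R<\infty$.*

### 3.2 A scheme that attains the limit

Fix $\alpha>\Psi(s)$ and $\delta\in(0,1/10)$. Set
$$z_0=\log^2L,\qquad R_2=\lceil L/\log^3L\rceil,\qquad R_1=R-R_2-1,$$
$$t(y)=\min\{1,\max\{0,y/L\}\},\qquad \beta(y)=\alpha-2(1-t(y)),\qquad \psi(z)=\frac{\varphi(z)}{W(z)}+\frac{\delta}{(1+z^2)^2}.$$
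Let $\bar\psi(z)=\psi(\min\{|z|,z_0\})$ and $\Delta(y,z)=\log\big(\beta(y)\,\bar\psi(z)\,L\log L\big)$.

> **Algorithm 2.**
>
> *Search.* Draw $y_1$ uniformly from $[\delta\log L,\log L]$. For $k=1,\dots,R_1$, probe with effort $\tau_k=e^{y_k}$ and obtain $Z_k$.
> - If $|Z_k|\ge z_0$ (an *alarm*), set $\hat h=\tau_k/Z_k^2$ and go to Confirm.
> - Otherwise, if $\tau_k\ge L/\varepsilon$, output $\mathrm{sign}(Z_k)$ and stop.
> - Otherwise set $y_{k+1}=y_k+\Delta(y_k,Z_k)$.
>
> If the loop ends, go to Fallback.
>
> *Confirm.* Set $b^2=2(1-t(\log\hat h)+2\delta)L$. Probe with effort $\tau'=(1+3\delta)^2b^2(\hat h+\delta)$. If the result has absolute value at least $b$, output its sign and stop.
>
> *Fallback.* Run Algorithm 1 with $R_2$ stages.

### 3.3 Justification of the choice of $\psi$ and $\beta$

This subsection is intuition only. The worst priors have density roughly proportional to $h^{-2}$, so that every scale contributes to $\mathbb Eh$. Under such a prior, a probe of effort $\tau$ returns $z$ with weight proportional to $W(z)/\tau$. Multiplying the effort by $f(z)$ therefore costs an amount proportional to $\int fW$.

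A very hard task returns pure noise, so its log-effort grows by $\mathbb E\log f(G)$ per round. Jensen's inequality gives $\int fW\ge\kappa\exp(\mathbb E\log f(G))$, with equality when $f\propto\varphi/W$. This explains $\kappa$ and $\psi$.

Confirming a task of hardness $h=e^{tL}$ takes effort $2(1-t)Lh$. A total allowance of $\alpha Lh$ leaves $\beta Lh$ for the search. The inequality that defines $\Psi$ says that a search at this speed reaches effort $1/\varepsilon$ within $R$ rounds.

## 4 Proofs

Besides textbook inequalities, we use the mean central limit theorem [15]. For independent centered $Y_j$ with total variance one, the Wasserstein-1 distance from $\sum Y_j$ to $G$ is at most $\sum\mathbb E|Y_j|^3$. By rescaling, a sum $S$ of independent centered terms, each bounded by $d$, can be coupled with $G$ so that
$$\mathbb E|S-G|\le d+|\mathrm{Var}\,S-1|. \tag{2}$$

### 4.1 Proof of Theorem 2.1 and Proposition 2.2

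**Reduction to one task.** Our priors draw $h$ from a distribution $\pi$ with mean one, supported on $[3\lambda/2,\infty)$. They then set $x=\pm\sqrt{\lambda/h}$ with a fair sign. In particular $x^2\le2/3$.

Given a scheme, pick a task uniformly at random. Suppose that we observe the pair $(\theta_j,A_j)$ of each worker assigned to it. All other tasks, workers and answers can be simulated with private randomness. This gives a test that reads i.i.d. pairs $(\theta_j,A_j)$ in $R$ stages.

Let $N_k$ be the number of pairs read after stage $k$, with $N_0=0$, and let $T_k=N_k/H$. Let $\mathcal F_n$ be generated by the private randomness and the first $n$ pairs. Each $N_k$ is a finite stopping time, and $N_{k+1}$ is $\mathcal F_{N_k}$-measurable.

Write $\mathbb P_x$ for the law under parameter $x$, including $x=0$. Write $\mathbb P^h$ for the equal mixture of the laws $\mathbb P_{\pm\sqrt{\lambda/h}}$, and $\mathrm{err}(h)$ for the error probability under this mixture. Its likelihood ratio against $\mathbb P_0$ on $\mathcal F_n$ is
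$$\Lambda_h(n)=\tfrac12\prod_{j\le n}(1+x\theta_jA_j)+\tfrac12\prod_{j\le n}(1-x\theta_jA_j).$$
We have $\int\mathrm{err}\,d\pi\le\varepsilon$ and
$$\mathrm{cost}:=\frac{\lambda\sigma^2\Gamma}{m}=\int\mathbb E^h[T_R]\,d\pi=\mathbb E_0\sum_{k=0}^{R-1}(T_{k+1}-T_k)\int\Lambda_h(N_k)\,d\pi(h). \tag{3}$$
Let $v_n=\sum_{j\le n}\theta_j^2/(n\sigma^2)$. This is a nonnegative reverse martingale with mean one.

**Lemma 4.1.**

*(a) The event $\mathcal D_\delta=\{\sup_nv_n\le1/\delta\}$ has probability at least $1-\delta$. On it, $\Lambda_h(N_k)\ge e^{-T_k/(\delta h)}$.*

*(b) For $a>0$, we have $\mathbb P_0(T_R\le ah)\le2\,\mathrm{err}(h)+\sqrt{2a}$.*

*Proof.* (a) The probability bound is Doob's maximal inequality. By AM–GM and $x^2\le2/3$,
$$\Lambda_h(n)\ge\prod_{j\le n}(1-x^2\theta_j^2)^{1/2}\ge\exp\Big(-x^2\sum_{j\le n}\theta_j^2\Big).$$

(b) Let $n=\lfloor ahH\rfloor$. On $\mathcal F_n$ we have $\mathrm{KL}(\mathbb P_{\pm x}\|\mathbb P_0)\le n\sigma^2x^2\le a$. Apply Pinsker's inequality to the event $\{N_R\le n,\text{ output }-1\}$ under $\mathbb P_x$, and to $\{N_R\le n,\text{ output }+1\}$ under $\mathbb P_{-x}$. Adding the two bounds gives the claim. ∎

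**Lemma 4.2.** *If $M\ge1$ and $\pi(h\ge32M)\ge8\varepsilon$, then*
$$\mathrm{cost}\ \ge\ \tfrac38e^{-8}\inf_{1=u_0\le\dots\le u_R=M}\ \sum_{k=0}^{R-1}(u_{k+1}-u_k)\,\pi(h\ge u_k).$$

*Proof.* Some $h\ge32M$ has $\mathrm{err}(h)\le1/8$. By Lemma 4.1 with $a=1/32$, the event $\{T_R\ge M\}\cap\mathcal D_{1/8}$ has $\mathbb P_0$-probability at least $3/8$. On this event, let $u_k$ be $T_k$ clipped to $[1,M]$. Then $T_{k+1}-T_k\ge u_{k+1}-u_k$. If $u_{k+1}>u_k$, then $T_k\le u_k$, so $\Lambda_h(N_k)\ge e^{-8}$ for all $h\ge u_k$. Now use (3). ∎

**The prior for Theorem 2.1.** Put $M=1/(3072\varepsilon)$ and $b=M^{1/R}$. Let $\pi$ contain three parts:

- mass $8\varepsilon$ at $32M$;
- mass $b^{-j}/(12R)$ at $b^j$, for $0\le j<R$;
- density $1/(12Lh^2)$ on $[1,2M]$.

Each part lies in $[1,\infty)$ and has first moment at most $1/12$. The remaining mass is thus at least $3/4$. Put it at the point $h_0\in[3/4,1]$ that makes the mean one.

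Consider any sequence $(u_k)$ in Lemma 4.2. The first $k$ with $u_{k+1}\ge b^{k+1}$ has $u_k\le b^k$. The second part of $\pi$ therefore makes the sum at least $(b-1)/(12R)$.

The third part gives $\pi(h\ge u)\ge1/(24Lu)$ on $[1,M]$. By AM–GM, the sum is also at least $R(b-1)/(24L)$. Hence
$$\mathrm{cost}\ge c\,\frac{b-1}{\min\{R,L/R\}},\qquad\text{where } b\ge\frac{\varepsilon^{-1/R}}{3072}.$$

For the other term of (1), note that $\mathrm{err}(h_0)\le4\varepsilon/3$. For $x=\pm\sqrt{\lambda/h_0}$, the divergence of one pair under $x$ from one pair under $-x$ is at most $\mathbb E[4x^2\theta^2/(1-x^2\theta^2)]\le12\sigma^2x^2$. Wald's identity and the Bretagnolle–Huber inequality give
$$2\,\mathrm{err}(h_0)\ge\tfrac12\exp(-12\,\mathbb E_x[T_R]/h_0).$$
So $\mathrm{cost}\ge cL$. The two bounds together prove Theorem 2.1. ∎

**The prior for Proposition 2.2.** Take the density $1/(4h^2\log h\,(\log\log h)^2)$ on $[16,\infty)$. Its first moment is at most $1/4$, and we complete it with an atom as above.

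For $1\le u\le1/\varepsilon$ we have $\pi(h\ge u)\ge c/(uL\log^2L)$. For small $\varepsilon$, Lemma 4.2 therefore applies with $M=1/(\varepsilon L^2)$. With AM–GM it gives
$$\mathrm{cost}\ge c\,\frac{R(M^{1/R}-1)}{L\log^2L}.$$
The right side decreases in $R$. At $R=(1-a)L/\log L$ it equals $L^{1/(1-a)-o(1)}$, which eventually exceeds $L^{1+a}$. ∎

### 4.2 Proof of Theorem 2.3

We first show how a test for streams becomes a crowdsourcing scheme.

**Lemma 4.3.** *Suppose an $R$-stage test reads at most $N_{\max}$ terms. Suppose that on every stream it has error at most $\varepsilon(1+h)/4$ and expected effort at most $a+a'h$. Then, for all large $m$, some $R$-round scheme has error at most $\varepsilon$ and $\lambda\sigma^2\Gamma/m\le a+(1+\varepsilon)a'+1$ under every prior in $\mathscr Q_\lambda$.*

*Proof.* Call the first $g$ tasks anchors, and let $\mathbf x$ be their parameter vector. In round one, $n_0$ extra workers answer only the anchors. Let $\hat{\mathbf x}$ be the vector of their average answers, divided by $\mu$.

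Fix $\eta>0$. Jensen's inequality gives $\mathbb Ex_i^2\ge\lambda$. By Chebyshev's inequality, we can choose $g$ and then $n_0$, depending only on $\eta,\lambda,\mu$, so that
$$\|\hat{\mathbf x}\|_2\ge1/\eta\quad\text{and}\quad\|\hat{\mathbf x}-\mathbf x\|_2\le1$$
with probability at least $1-\eta$. Condition on such $\mathbf x$ and $\hat{\mathbf x}$.

Every other worker also answers the anchors. Her weight $Y_j$ is $\sum_{i\le g}\hat x_iA_{ij}/\|\hat{\mathbf x}\|_2^2$, clipped to $[-1,1]$. Given $\theta_j$, the unclipped value has bias at most $\eta$ and variance at most $\eta^2$. So $\mathbb E(Y_j-\theta_j)^2\le2\eta^2$.

For $i>g$ and given $x_i$, the variables $Y_jA_{ij}$ are i.i.d. with mean $x_i\mathbb E[Y_j\theta_j]$ and second moment $\mathbb EY_j^2$. If $\eta$ is small in terms of $\varepsilon$ and $\sigma$, they form a stream of hardness at most $(1+\varepsilon)h_i$.

Run the test on all these streams in parallel. If task $i$ requests $n_i$ terms in some round, recruit $\max_in_i$ workers. Give the $j$-th of them the anchors and all tasks with $n_i\ge j$. Label the anchors arbitrarily. The error is at most $\varepsilon(2+\varepsilon)/4+\eta+g/m$, and
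$$\lambda\sigma^2\Gamma/m\le a+(1+\varepsilon)a'+\eta N_{\max}+g(n_0+RN_{\max})/m .$$
Take $\eta$ small and then $m$ large. ∎

**Probes.** Both algorithms read a bounded number of terms and are symmetric in the sign. We may therefore assume a positive label. Rounding adds at most $R$ to the total effort, which is absorbed in all bounds below.

A probe returns $Z=\sqrt{\tau/h}+\xi$. Given the past, $\xi$ is a sum of independent centered terms bounded by $2\sqrt{\lambda/\tau}$. Its variance is at most $1+\varepsilon$ and lies within $\varepsilon+1/h+1/\tau$ of one. Hence $\mathbb E\xi^4\le C$, and Bernstein's inequality gives
$$\mathbb P(|\xi|\ge y)\le2\exp\Big(-\frac{y^2}{2+2\varepsilon+2y\sqrt{\lambda/\tau}}\Big). \tag{4}$$
Since $\tau/h\le2Z^2+2\xi^2$, we also have
$$\frac{\tau}{1+Z^2}\le2h(1+\xi^2). \tag{5}$$
We set $\xi_k=0$ for stages that are not played.

**Growth of the efforts in Algorithm 1.** The parameters satisfy
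$$B\ge KL,\qquad \log B\ge w,\qquad \gamma_R\ge K/(e\varepsilon).$$
Whenever the test continues, $1+Z_k^2\le17L$. So the efforts are nondecreasing and at least $L$. By (4), the event $\mathcal B$ that some $|\xi_k|\ge4\sqrt L$ has probability at most $2R\varepsilon^2$.

Let $d_k=4(1+2\xi_k^2)^2/K$. Define
$$\underline\tau_1=\gamma_1,\qquad\underline\tau_{k+1}=\min\{\gamma_{k+1},\,B\underline\tau_k/d_k\}.$$
For large $K$, the conditional mean of $d_k$ is at most $1/2$. Since $\gamma_{k+1}/\underline\tau_{k+1}\le1+d_k\gamma_k/\underline\tau_k$, induction gives
$$\mathbb E[1/\underline\tau_k\mid U]\le2/\gamma_k. \tag{6}$$

We claim that every played stage satisfies
$$\tau_k\ge\min\{\underline\tau_k,\ KLh/4\}. \tag{7}$$
Indeed, $1+Z_k^2$ is at most $4\tau_k/h$ or at most $2(1+2\xi_k^2)$. In the first case, $\tau_{k+1}\ge\min\{\gamma_{k+1},KLh/4\}$. In the second, $\tau_{k+1}\ge\min\{\gamma_{k+1},B\tau_k/d_k\}$. Together with the monotonicity of the efforts, this proves (7) by induction.

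**Error.** Off $\mathcal B$, every stop with $|Z_k|\ge4\sqrt L$ is correct, and every stage with $\tau_k\ge KLh/4$ produces such a stop. An error off $\mathcal B$ must therefore occur at stage $R$, with $\tau_R\ge\underline\tau_R$. By Chebyshev's inequality and (6), the error is at most
$$2R\varepsilon^2+2h\,\mathbb E[1/\underline\tau_R]\le\varepsilon(1+h)/8. \tag{8}$$

**Effort.** The variables $\log\gamma_k$ are uniform on non-overlapping intervals of length $w$. So for every $f\ge0$,
$$\mathbb E\sum_kf(\gamma_k)\le\frac1w\int_0^\infty f(e^y)\,dy.$$
Let $k_0$ be the first $k\ge1$ with $\gamma_k\ge h$. Then $\gamma_{k_0}\le B(1+h)$, and so
$$\mathbb E\sum_{k\le k_0}\gamma_k\le\frac{B(1+h)}w,\qquad\mathbb E\sum_{k\ge k_0}\frac1{\gamma_k}\le\frac1{wh}. \tag{9}$$
The stages up to $k_0$ thus have expected effort at most $L+B(1+h)/w$.

Now consider a played stage $k\ge k_0$. By (5) and (7), the expected effort of stage $k+1$, given the history before probe $k$, is at most
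$$C\big(Bh^2/\tau_k+Lh\big)\le C\big(Bh^2/\underline\tau_k+(B/L+L)h\big).$$
By (6) and (9), the first terms sum in expectation to at most $CBh/w$.

For the second terms we count stages. Off $\mathcal B$, stage $k+1$ is played only if $\underline\tau_k<KLh/4$. Given $U$, this has probability at most $KLh/(2\gamma_k)\le KL/(2B^{k-k_0})$. So the expected number of played stages from $k_0$ on is at most $3+2R^2\varepsilon^2\le4$.

Since $B/L\le B/w=K\Phi_R$, we conclude that
$$\mathbb E[\text{effort}]\le C\Phi_R(1+h). \tag{10}$$
Theorem 2.3 follows from (8), (10) and Lemma 4.3. ∎

### 4.3 Proof of the lower bound in Theorem 3.1

We use the notation of Section 4.1. Fix $\delta\in(0,1/10)$ and a continuous positive probability density $\nu$ on $[0,1]$. Constants may depend on these, on $s$, and on the parameter $K$ introduced in Step 2. Let $\pi$ consist of:

- a part $\pi'$ with density $(1-\delta)\,\nu(\frac{\log h}L)/(Lh^2)$ on $[1,1/\varepsilon]$;
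- mass $\varepsilon/\delta$ at $h_*=\delta^2/(2\varepsilon)$;
- the remaining mass, at the point that makes the mean one.

The last point tends to $\delta/2$, so it eventually exceeds $3\lambda/2$. Under the substitution $h=e^{tL}$ we have $h\,d\pi'=(1-\delta)\nu(t)\,dt$. We split
$$T_R=\min\{T_R,2Lh\}+(T_R-2Lh)_+$$
and bound the two parts separately.

**Step 1: the cost of confirming a label.** For every $R\le\infty$, we show that
$$\int\mathbb E^h\min\{T_R,2Lh\}\,d\pi'\ \ge\ (1-\delta)L\Big(\int_0^12(1-t)\nu(t)\,dt-o(1)\Big). \tag{11}$$

Fix $t\in(0,1)$ and $0<a<a'<1-t$, and put $h=e^{tL}$. The interval $[Lh,2Lh]$ has mass at least $c/(L^2h)$. So it contains some $h'$ with $\mathrm{err}(h')\le C\varepsilon L^2h$.

Let $x=\sqrt{\lambda/h}$, $x'=\sqrt{\lambda/h'}$ and $n=\lfloor2aLhH\rfloor$. Both $x$ and $x'/x$ tend to zero. By Taylor expansion, the log-likelihood ratio of $\mathbb P_x$ against $\mathbb P_{-x'}$ on $\mathcal F_n$ has mean $(a+o(1))L$ and variance $O(L)$ under $\mathbb P_x$. Therefore
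$$\mathbb P_x(N_R\le n,\ \text{output }+1)\le o(1)+2e^{a'L}\,\mathrm{err}(h')=o(1).$$
The same holds with the signs reversed, so $\mathbb P^h(T_R\le2aLh)\le\mathrm{err}(h)+o(1)$. Letting $a\uparrow1-t$ gives
$$\liminf\Big(\frac{\mathbb E^h\min\{T_R,2Lh\}}{Lh}+2\,\mathrm{err}(h)\Big)\ge2(1-t).$$
The error constraint gives $\int_0^1\mathrm{err}(e^{tL})e^{-tL}dt\le Ce^{-L}$. Since $\mathrm{err}\le1$, it follows that $\int_0^1\mathrm{err}(e^{tL})\,dt\to0$. Fatou's lemma now gives (11).

Concentrating $\nu$ near zero and letting $\delta\to0$, we get $\liminf V_R/L\ge2$. This settles the case $s\le s_*$. From now on $s>s_*$, so $R\sim L/\log L$. We may assume that $\mathrm{cost}\le L^2$.

**Step 2: a typical event under $\mathbb P_0$.** Fix $K\ge2$ and define
$$g(z)=\min\Big\{K,\ \int_{1/K\le|u|\le K}|u|\,e^{uz-u^2/2}\,du\Big\},\qquad\kappa_K=e^{\mathbb E\log g(G)}.$$
The function $\log g$ is bounded, nonnegative, Lipschitz, even, and nondecreasing in $|z|$. As $K\to\infty$ we have $g\uparrow W/\varphi$, so $\kappa_K\uparrow\kappa$.

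Let $Z_k=\sum_{j\le N_k}\theta_jA_j/(\sigma\sqrt{N_k})$. Let $I_k$ be the indicator that $T_k\ge L$ and $T_k\ge\sqrt L\,T_{k-1}$. Let $\mathcal E$ be the event that all of the following hold:

1. $T_R\ge1/(\varepsilon L)$.
2. $T_{k+1}\le L^4\max\{T_k,1\}$ whenever $k<R$ and $T_k<1/(\varepsilon L)$.
3. $v_n\le1+L^{-1/4}$ for all $n\ge LH$.
4. $\sum_{k=1}^RI_k\,(\log g(Z_k)-\log\kappa_K)\ge-R/\log L$.

We claim that $\mathbb P_0(\mathcal E)\ge1-5\delta-o(1)$.

Condition 1 eventually fails with probability at most $4\delta$. This is Lemma 4.1(b) at $h_*$ with $a=\delta^2$, because $\mathrm{err}(h_*)\le\delta$.

For condition 2, note that $\pi(h\ge u)\ge c/(Lu)$ for $1\le u\le1/(\varepsilon L)$. On $\mathcal D_\delta$, a violation therefore makes the sum in (3) at least $cL^3$. So the condition fails with probability at most $\delta+O(1/L)$.

For condition 3, we have $\mathrm{Var}\,v_n\le1/(n\sigma^2)$. By Doob's inequality it fails with probability at most $L^{-1/2}$.

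For condition 4, note that $I_k$ is $\mathcal F_{N_{k-1}}$-measurable. Condition on this σ-field and suppose $I_k=1$. Then $Z_k$ is a constant plus a sum of independent centered terms. The terms are bounded by $L^{-1/2}$, and their total variance lies in $[1-L^{-1/2},1]$. Shifting $G$ by a constant can only increase $\mathbb E\log g(G)$. So by (2), the conditional mean of $\log g(Z_k)$ is at least $\log\kappa_K-O(L^{-1/2})$. By Azuma's inequality, the condition fails with probability $o(1)$.

**Step 3: the cost of overshooting.** For each $h$, at most one $k$ has $T_k\le2Lh<T_{k+1}$. Hence, once $2L\ge K^2$,
$$(T_R-2Lh)_+\ \ge\ \sum_{k<R}\mathbf 1\{T_k/K^2\le h\le K^2T_k\}\,(T_{k+1}-2K^2LT_k)_+ .$$
The $k$-th term is $\mathcal F_{N_k}$-measurable, so we can change measure with $\Lambda_h(N_k)$.

Let $\mathcal K=\{k:L\le T_k<1/(\varepsilon L)\}$. On $\mathcal E$ and for $k\in\mathcal K$, set $f_k=T_{k+1}/T_k$ and $\nu_k=\nu(\frac{\log T_k}L)$. Write $h=T_k/u^2$ with $u\in[1/K,K]$. Then $x=u/(\sigma\sqrt{N_k})\le K/\sqrt L$. Condition 3 and the inequality $\log(1+y)\ge y-y^2/2-|y|^3$ for $|y|\le1/2$ give
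$$\Lambda_h(N_k)\ge(1-o(1))\cosh(uZ_k)\,e^{-u^2/2}.$$
In the same variable, $d\pi'=(1-\delta+o(1))\,2u\,\nu_k\,du/(LT_k)$. Integrating over $u$ gives
$$\int\mathbb E^h(T_R-2Lh)_+\,d\pi'\ \ge\ \frac{1-\delta-o(1)}{L}\,\mathbb E_0[\mathbf 1_{\mathcal E}S]-O(R),\qquad S:=\sum_{k\in\mathcal K}f_k\,\nu_k\,g(Z_k). \tag{12}$$

**Step 4: a bound on every path.** We show that, uniformly on $\mathcal E$,
$$S\ \ge\ (1-o(1))\,\kappa_K\,e^s\,e^{\int\log\nu}\,L^2. \tag{13}$$
Since $\nu_kg(Z_k)\ge\min\nu$, we may assume that $\sum_{\mathcal K}f_k=O(L^2)$.

Let $n=|\mathcal K|\le R$, $\ell_k=\log f_k$ and $\bar\ell=L/R$. By conditions 1 and 2, the set $\mathcal K$ consists of consecutive indices, and $0\le\ell_k\le4\log L$. The intervals $[\log T_k,\log T_{k+1}]$, $k\in\mathcal K$, tile $[0,L]$ up to $O(\log L)$ at each end. Therefore
$$\sum_{\mathcal K}(\ell_k-\bar\ell)=(R-n)\bar\ell+O(\log L),\qquad\sum_{\mathcal K}(\ell_k-\bar\ell)_+\le e^{-\bar\ell}\sum_{\mathcal K}f_k=O(R).$$
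It follows that $R-n=O(R/\log L)$ and $\sum_{\mathcal K}|\ell_k-\bar\ell|=O(R)$.

This has two consequences. First, by a Riemann sum,
$$\sum_{\mathcal K}\log\nu_k=\bar\ell^{-1}\sum_{\mathcal K}\ell_k\log\nu_k+o(R)=R\int_0^1\log\nu+o(R).$$
Second, only $O(R/\log L)$ indices have $f_k<\sqrt L$. So all but $o(R)$ of the indices $1,\dots,R$ lie in $\mathcal K$ and have $I_k=1$. Condition 4 then gives
$$\sum_{\mathcal K}\log g(Z_k)\ge R\log\kappa_K-o(R).$$

By AM–GM,
$$S\ge n\exp\Big(\frac1n\sum_{\mathcal K}\big(\ell_k+\log\nu_k+\log g(Z_k)\big)\Big)\ge(1-o(1))\,R\,e^{L/R}\,\kappa_K\,e^{\int\log\nu}.$$
Since $Re^{L/R}\sim e^sL^2$, this is (13).

**Step 5: choice of $\nu$.** Add (11) and (12), and use (13). Letting $K\to\infty$ and $\delta\to0$, we obtain
$$\liminf\frac{V_R}L\ \ge\ \int_0^12(1-t)\nu(t)\,dt+\kappa\,e^s\,e^{\int\log\nu}.$$
Let $\alpha=\Psi(s)>2$, and take $\nu(t)=a/(\alpha-2(1-t))$, where $a$ is the normalizing constant. The first term equals $\alpha-a$. By the definition of $\Psi$, the second equals $a$. Their sum is $\Psi(s)$. ∎

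### 4.4 Proof of the upper bound in Theorem 3.1

If $s=-\infty$, we use fewer rounds so that $s_R\to s_*$. We may thus assume that $s$ is finite. We analyze Algorithm 2 on a stream with positive label. Constants may depend on $\alpha$ and $\delta$, except that $C_\alpha$ depends only on $\alpha$. All $o(\cdot)$ terms are uniform over streams.

The function $\psi$ is even, decreasing in $|z|$, and of order $(1+z^2)^{-2}$. Both $\psi$ and $\log\psi$ are Lipschitz. Since $W(z)\le1+|z|$,
$$\int\psi W\le1+3\delta,\qquad\mathbb E\log\bar\psi(G)\ge-\log\kappa. \tag{14}$$
Uniformly in its arguments, $\Delta=\log L+O(\log\log L)$. It is $O(1/L)$-Lipschitz in $y$ and $O(1)$-Lipschitz in $z$. In particular $\tau_1\ge L^\delta$ and $\tau_{k+1}\ge\sqrt L\,\tau_k$.

Let $\mathcal B$ be the event that some Search or Confirm probe has $|\xi|\ge\delta z_0$. We have $\tau'\ge4\delta^2L$, so (4) gives $\mathbb P(\mathcal B)\le e^{-c\log^4L}$.

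Call a Search stage *early* if it is played and $\tau_k\le4z_0^2h$. This is determined before its probe. The early stages form an initial segment, and their efforts sum to at most $8z_0^2h$. Off $\mathcal B$, every played Search stage without an alarm is early.

At an early stage, $1/h\le4z_0^2/\tau_k\le\tau_k^{-1/2}$. By (2), we can construct a variable $G_k$ that is standard normal given the past and satisfies
$$\mathbb E\big[\,|\xi_k-G_k|\ \big|\ \text{past}\big]\le4\tau_k^{-1/2}+\varepsilon. \tag{15}$$
At all other stages, draw $G_k$ independently. The $G_k$ are then i.i.d. and independent of $y_1$.

**Step 1: error.** At most one Search stage has $\tau_k\ge L/\varepsilon$. By Chebyshev's inequality, its output is wrong with probability at most $2\varepsilon h/L$.

Next consider Confirm, conditionally on the past. Since $\lambda\to0$, the bound (4) equals $2e^{-y^2/2+o(L)}$ for $y\le2\sqrt L$. There are two cases.

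- If $\tau'\ge4Lh$, a wrong output requires $|\xi|\ge2\sqrt L$. This has probability at most $\varepsilon^{2-o(1)}$.
- If $\tau'<4Lh$, then $\hat h\le h/\delta$. A wrong output requires $|\xi|\ge b$. This has probability at most $2\varepsilon^{1+\delta}\max\{1,\hat h\}\le2\varepsilon^{1+\delta}(1+h)/\delta$.

Adding (8) for Fallback, the total error is eventually at most $\varepsilon(1+h)/4$.

**Step 2: Confirm succeeds off $\mathcal B$.** At an alarm off $\mathcal B$ we have $|\xi_k|\le\delta|Z_k|$, so $\sqrt{\hat h/h}\in[1-\delta,1+\delta]$. The Confirm probe then has mean at least $(1+3\delta)(1-\delta)b\ge(1+\delta)b$. Its noise is below $\delta z_0\le\delta b$, so the algorithm stops. The effort of this probe satisfies
$$\tau'\le2\big(1-t(\log h)\big)Lh+C_\alpha\delta L(1+h). \tag{16}$$

**Step 3: Search rarely runs out of rounds.** Consider the played stages with $\tau_k\le4z_0^2h/\sqrt L$. At these stages, (14) and (15) show that $\log\bar\psi(Z_k)$ has conditional mean at least $-\log\kappa-o(1)$. Also $|\log\bar\psi|=O(\log\log L)$. By Azuma's inequality, the sum of the centered terms over these stages is at least $-R/\log L$, except with probability at most $e^{-\sqrt L}$.

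Suppose that this holds, that $\mathcal B$ does not occur, and that the loop ends. Then stage $R_1$ is early, so every stage $k<R_1$ is of the kind just considered. Since $R_2\log L=o(R)$,
$$\begin{aligned}\sum_{k<R_1}\big(y_{k+1}-y_k-\log\beta(y_k)\big)&\ge(R_1-1)(\log L+\log\log L-\log\kappa)-o(R)\\&=L-R(s+\log\kappa)-o(R).\end{aligned}$$

On the other hand, $y_{k+1}-y_k\sim\log L$. So the $k$-th summand equals
$$\int_{y_k}^{y_{k+1}}\Big(1-\frac{\log\beta(y)}{\log L}\Big)dy+o(1).$$
The integrand is positive, and $0\le y_1\le y_{R_1}\le L+\log L$. The sum is therefore at most
$$L-R\int_0^1\log(\alpha-2t)\,dt+o(R).$$
Because $\alpha>\Psi(s)$, this integral strictly exceeds $s+\log\kappa$. The two bounds contradict each other for large $L$. Together with Step 2, this shows that Fallback is reached with probability at most $e^{-c\log^4L}$.

**Step 4: rare events cost little.** By (10), Fallback has expected effort at most $Ce^{\log^3L}(1+h)$ once it is reached. Its contribution is thus $o(1)(1+h)$.

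By (5), the total effort of Search and Confirm is at most $CL^2(1+h)\sum_{k\le R_1}(1+\xi_k^2)$. The second moment of this quantity is at most $CL^6(1+h)^2$. By Cauchy–Schwarz, its contribution on $\mathcal B$ is also $o(1)(1+h)$.

**Step 5: the effort of Search off $\mathcal B$.** We have $\mathbb E\tau_1=o(L)$. Off $\mathcal B$, the remaining effort is at most
$$L\log L\sum_{k\text{ early}}\beta(y_k)\,\tau_k\,\psi(Z_k). \tag{17}$$
Define $J(v)=e^v\,\mathbb E\psi(e^{v/2}+G)$. Then $J(v)\le Ce^v$ and $|J'(v)|\le Ce^v(1+e^{v/2})$. Moreover,
$$\int_{\mathbb R}J(v)\,dv=\int_{\mathbb R}|u|\,\mathbb E\psi(u+G)\,du=\int\psi W\le1+3\delta.$$

By (15), replacing $\tau_k\psi(Z_k)$ with $hJ(y_k-\log h)$ changes the expectation of the sum in (17) by $O(hz_0^2L^{-\delta/2})$. The stages with $\tau_k\le h/\log^2L$ contribute $O(h/\log^2L)$ to the sum. At all other early stages, $\beta(y_k)=\beta(\log h)+o(1)$. So the expectation of (17) is at most
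$$\big(\beta(\log h)+o(1)\big)\,hL\log L\ \ \mathbb E\sum_{k\text{ early}}J(y_k-\log h)\ +\ o(Lh). \tag{18}$$

To bound the last expectation, define an ideal walk by
$$\bar y_1=y_1,\qquad\bar y_{k+1}=\bar y_k+\Delta(\bar y_k,G_k).$$
The Lipschitz bounds on $\Delta$ give
$$|y_{k+1}-\bar y_{k+1}|\le(1+C/L)\,|y_k-\bar y_k|+C|\xi_k-G_k|+C\sqrt{\tau_k/h}.$$
Let $D$ be the largest value of $|y_k-\bar y_k|$ over the early stages, or zero if there are none. By (15) and the geometric growth of $\tau_k$,
$$\mathbb ED\le C\big(L^{-\delta/2}+R\varepsilon+z_0L^{-1/4}\big).$$
At an early stage,
$$J(y_k-\log h)\le J(\bar y_k-\log h)+Cz_0(\tau_k/h)D.$$
This follows from the bound on $J'$ if $D\le1$, and from the bound on $J$ otherwise. The last terms sum to at most $Cz_0^3D$, whose expectation is $o(1/\log L)$.

Now condition on all the $G_k$. For $k\le R$, the map $y_1\mapsto\bar y_k$ is increasing. Its slopes lie between $(1-C/L)^R$ and $(1+C/L)^R$, and both are $1+o(1)$. So $\bar y_k$ has density at most $(1+o(1))/((1-\delta)\log L)$, and it ranges over an interval of length $(1-\delta+o(1))\log L$. Each step has size $(1+o(1))\log L$, so these intervals are disjoint. Therefore
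$$\mathbb E\sum_{k\le R}J(\bar y_k-\log h)\le\frac{1+3\delta+o(1)}{(1-\delta)\log L}.$$
By (18), the expected effort of Search off $\mathcal B$ is eventually at most $\beta(\log h)Lh+C_\alpha\delta L(1+h)$.

**Conclusion.** Add (16) and the contributions from Step 4. Since $\beta(\log h)+2(1-t(\log h))=\alpha$, the total expected effort is eventually at most
$$\alpha Lh+C_\alpha\delta L(1+h).$$
Lemma 4.3 gives $\limsup V_R/L\le\alpha+2C_\alpha\delta$. Let $\delta\to0$ and then $\alpha\downarrow\Psi(s)$. ∎

## 5 Discussion

The rate of [1] is attainable on the whole class $\mathscr Q_\lambda$, but only with about $L/\log L$ rounds. The reason is that a bound on $\mathbb Eh$ allows hard tasks at every scale up to $1/\varepsilon$. A scheme must cross all these scales, and it can afford to multiply its effort by only about $L\log L$ per round.

The results have three limitations.

- They concern the worst case over $\mathscr Q_\lambda$. Priors with light tails can need far fewer rounds.
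- Theorem 3.1 requires $\lambda\to0$ and gives no rate of convergence. For fixed $\lambda$ we determine the budget only up to constants.
- The lower bounds hold for every $m$, but the upper bounds need many tasks and large task sets, so that scoring the workers is cheap. We do not know the optimal trade-off when the number of rounds and the workload of each worker are both limited.
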